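# On Robust Wasserstein Barycenter with Prescribed Support Size: An Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *robust Wasserstein barycenter problem* (RWB) averages $m$ probability measures with $n$ locations each, where every measure may discard a mass $\zeta$ of outliers. When the barycenter is limited to $k$ freely placed locations, the known polynomial-time guarantees are constant factors. Wang, Huang, Yang and Zhang asked for a $(1+\epsilon)$-approximation. We give one in every metric of bounded doubling dimension, at the price of an arbitrarily small extra outlier mass $\gamma$. The output has at most $k$ locations, both $m$ and $k$ are part of the input, and the running time is $f(\epsilon,\gamma)$ times a fixed polynomial. The proof has two main parts. First, up to a small change of $\zeta$, the robust Wasserstein distance is controlled by a sum of local transport problems with boundedly many sinks. Second, this locality lets us round a linear program in a way that serves all $m$ measures at once. For transport exponents $z>1$, no approximation scheme exists with $\gamma=0$ unless $\mathsf P=\mathsf{NP}$.

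## 1 Introduction

A *Wasserstein barycenter* [1] summarizes probability measures $\mu^1,\dots,\mu^m$ by one measure whose average transport cost to them is minimum. Two further requirements arise in applications. The summary should be small, and it should not be dragged away by outliers.

Wang et al. [21] address both with their free-support RWB (free-RWB). Each input discards a mass $\zeta$, and the barycenter has $n$ locations, as many as one input. They obtain a constant-factor solution and a local coreset in doubling metrics, and they close by asking for a $(1+\epsilon)$-approximation.

Yang and Ding [22] allow any support size $k$. They obtain a constant factor with $k$ locations and outlier mass $2\zeta$. They also obtain a factor $1+\epsilon$ in low dimension, but only by giving up the bound of $k$ locations.

The support bound makes the problem nonconvex. The usual remedy in low dimension is to cut the space at random and discard the mass that crosses the cuts. This does not work directly when $m$ is large. Mass removed from the barycenter is lost for *all* inputs, and each input may cross the cuts at a different place and scale. Moreover, even a small local shortage in one input may force transport over an arbitrarily long distance.

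**Contributions:** Let $\mathcal{WB}_\zeta$ be the RWB objective with outlier mass $\zeta$, and let $\mathrm{OPT}_\zeta$ be its minimum over measures with at most $k$ locations.

- Our main result (Theorem 4.4) is an efficient approximation scheme for doubling metrics and every transport exponent $z\ge1$. In time $f(\epsilon,\gamma)$ times a fixed polynomial, it returns a measure $\nu$ with
$$|\mathrm{supp}\,\nu|\le k\qquad\text{and}\qquad \mathcal{WB}_{\zeta+\gamma}(\mathcal Q,\nu)\le(1+\epsilon)\,\mathrm{OPT}_\zeta .$$
The case $k=n$ is the model of [21]. For a fixed $\zeta>0$ in low dimension, the constant factor and the outlier mass $2\zeta$ of [22] improve to $1+\epsilon$ and $(1+\epsilon)\zeta$. The case $\zeta=0$ applies to ordinary sparse barycenters and to fair clustering with any number of groups.

- The scheme rests on a rounding theorem (Theorem 4.1). It turns a random solution that is feasible on small blocks, and globally only on average, into a globally feasible one. Little mass is lost, and the expected cost is almost preserved for every input. Its proof uses a locality property of the robust Wasserstein distance (Lemma 3.3).

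The guarantee is bicriteria. A short reduction (Proposition 4.5) shows that this is unavoidable for $z>1$.

### 1.1 Other Related Works

**Wasserstein barycenter:** Without a support bound, the problem is solvable in polynomial time in fixed dimension [2] and is NP-hard in high dimension [3]. For squared Euclidean cost it has a PTAS in every dimension [20]. With a support bound, it is NP-hard for three measures in the plane [8]. Song, Mo and Ding [17] give constant factors for sparse barycenters and fair $k$-means, and Cheng et al. [9] reach $3+\epsilon$ for fair $k$-means.

**Clustering with outliers:** For $m=1$, our problem is $k$-clustering with outliers. Bicriteria approximation schemes for this case are known in doubling metrics [10, 12].

**Techniques:** We use random hierarchical partitions [5, 18] and shifting [6]. Indyk [13] split the planar earth mover's distance into local problems, losing a constant factor. We select a scale by the standard energy-increment argument, in a role similar to conditioning in correlation rounding [7]. Supermodularity of transport costs goes back to Shapley [16]. Proposition 4.5 uses the chains of atoms of Andoni, Naor and Neiman [4], and is included only to explain the role of $\gamma$.

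## 2 Preliminaries

**Notations:** Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. A finitely supported measure is identified with its weight vector, and $\preceq$ is the coordinatewise order. Closed balls are denoted by $\mathbb B(x,r)$.

The space $(\mathcal X,\mathrm{dist})$ is either an explicitly given finite metric space or Euclidean $\mathbb R^d$. Its doubling dimension $\mathsf{ddim}$ and the exponent $z\ge1$ are fixed, and all constants may depend on them. Input numbers are rational. Irrational costs are rounded with a small relative error, which is absorbed in $\epsilon$.

A *flow from* a measure $\lambda$ is a nonnegative matrix $\mathbf P$ with $\mathbf P\mathbf 1\preceq\lambda$. Put
$$\mathrm{cost}(\mathbf P)=\sum_{x,y}P_{xy}\,\mathrm{dist}^z(x,y),\qquad T(\lambda,\nu)=\min\{\mathrm{cost}(\mathbf P):\mathbf P\mathbf 1\preceq\lambda,\ \mathbf P^T\mathbf 1=\nu\},$$
with $T=\infty$ if there is no such flow. The function $T$ is nonincreasing in $\lambda$ and nondecreasing in $\nu$. It satisfies $T(s\lambda,s\nu)=sT(\lambda,\nu)$ for $s>0$.

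**Definition 2.1 (Robust Wasserstein distance [15, 21]).** Let $\mu,\nu$ be probability measures, where $\mu$ contains a mass $\zeta\in[0,1)$ of outliers. The $z$-th power of their robust Wasserstein distance is $T(\mu/(1-\zeta),\nu)$.

**Definition 2.2 (free-RWB with $k$ locations).** Let $\mathcal Q=\{\mu^l\}_{l\in[m]}$ be probability measures with $n$ locations each, and let $\omega_l>0$ be weights summing to $1$. Define
$$\mathcal{WB}_\zeta(\mathcal Q,\nu)=\sum_{l=1}^m\omega_l\,T\Big(\frac{\mu^l}{1-\zeta},\nu\Big).$$
Then $\mathrm{OPT}_\zeta$ is its minimum over probability measures $\nu$ on $\mathcal X$ with at most $k$ locations.

Fix $\zeta\ge0$ and $\gamma>0$ with $\zeta+\gamma<1$. Write $\lambda^l=\mu^l/(1-\zeta)$ and $\mathrm{OPT}=\mathrm{OPT}_\zeta$. For a measure $\nu$ of any total mass, let $F(\nu)=\sum_l\omega_lT(\lambda^l,\nu)$. We use two small parameters $\eta,\delta\le1/8$ with integer reciprocals. They are chosen in Section 4.3.

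**Organization:** Section 3 restricts the locations, localizes the distance and states a linear program (LP). Sections 4.1 and 4.2 describe and analyze the rounding. Section 4.3 gives the full algorithm.

## 3 Model Reduction

### 3.1 Candidate Locations

As in [21], one input serves as an anchor. We use it to find $O(k)$ candidate locations, each of which needs to hold at most the mass $u=1/(\eta k)$.

Heavier locations are split into copies. To keep the copies distinct, we work in $\mathcal X\times\mathbb R$ with the maximum of the two metrics, and place the inputs at height $0$. This space is still doubling, and projecting back to $\mathcal X$ increases no cost.

**Lemma 3.1.** There are a constant $C=C(\eta,\gamma)\ge1$ and a polynomial-time algorithm with the following guarantee. It either finds a solution of cost zero, or lists sets $Y\subseteq\mathcal X\times\mathbb R$ of size at most $Ck$. In the second case, some listed $Y$ carries a vector $\xi^*\in[0,1]^Y$ with
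$$|\mathrm{supp}\,\xi^*|\le(1+\eta)k,\qquad u\,\xi^*(Y)\ge1-2\eta,\qquad F(u\xi^*)\le(1+2\eta)^z\,\mathrm{OPT}.\tag{1}$$

The proofs of the lemmas in this section are in Appendix B. From now on $Y$ is fixed and $N=|Y|$. Balls around points of $Y$ are taken inside $Y$.

### 3.2 Cells and Groups

To *carve* a finite set at scale $r$, fix an ordered maximal $r$-separated subset of centers. Draw one radius uniformly from $[r,2r]$, and assign each point to the first center within that radius.

Let the integer $A$ bound the size of an $r$-separated set in a ball of radius $3r$. Then for $a\le1$,
$$\text{a subset of diameter}\le ar\text{ meets at most }A\text{ parts, and is split with probability}\le Aa.\tag{2}$$
Indeed, only $A$ centers can reach the subset, and each can split it only for radii in an interval of length $ar$.

**Cells:** Set $\Lambda=90A^2\eta^{-1/\eta-2}/\delta$. Let $Y_t=Y$ for all sufficiently negative $t$. For increasing $t$, carve $Y_{t-1}$ at scale $\Lambda^t$ with an independent radius, and let $Y_t$ be the set of centers.

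Following the assignments, each $y\in Y$ has an ancestor in $Y_t$ within distance $3\Lambda^t$. The points sharing this ancestor form the level-$t$ *cell* $c_t(y)$, whose diameter is at most $6\Lambda^t$. Any two cells are nested or disjoint.

Put $h=2/\delta$. By the packing bound (Appendix A), there is a constant integer $D$ such that every set of diameter at most $\Lambda^{t+h+1}$ meets at most $D$ cells of level $t$.

**Groups:** For $1\le K<N$, let $t_K(y)$ be the largest $t$ with $|c_t(y)|\le K$. The cells $c_{t_K(y)}(y)$ form a partition $\mathcal C(K)$ of $Y$, which becomes coarser as $K$ grows.

Mark the levels in an independent, uniformly random residue class modulo $h$. Let $t_K^+(y)$ be the first marked level strictly above $t_K(y)$. Two points belong to the same *$K$-group* if they have the same value of $t_K^+$ and the same cell at that level. Call $y$ *$K$-safe* if, for $t=t_K(y)$,
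$$\mathbb B(y,\Lambda^{t+2})\subseteq c_{t+3}(y)\qquad\text{and}\qquad t_K^+(y)\ge t+3 .$$

**Lemma 3.2.** For every $1\le K<N$:

(i) Each $K$-group is a union of cells of $\mathcal C(K)$ and has at most $DK$ points.

(ii) Each point is $K$-safe with probability at least $1-2\delta$.

(iii) Suppose two $K$-safe points are within distance $\Lambda^{t+2}$, and their level-$t$ cells have at most $K$ points each. Then they lie in the same $K$-group.

### 3.3 Robust Wasserstein Distance

We now bound the distance by local problems. The objects in this subsection are used only in the analysis, and their randomness is independent of everything else.

Draw $\sigma$ uniformly from $\{0,\dots,1/\eta-1\}$. For $i\in\mathbb Z$, define a scale and a truncated cost by
$$s_i=\eta^{-(i/\eta+\sigma)},\qquad \kappa_i(r)=\begin{cases}0,& r\le\eta s_i,\\ \min\{r,s_{i+1}\}^z,& r>\eta s_i.\end{cases}$$
Let $t$ be the largest level with $6\Lambda^t\le\eta s_i$. Carve $Y_t$ at scale $3A^2s_{i+1}/\eta$, and merge the level-$t$ cells whose ancestors fall in the same part. The resulting sets partition $Y$. We call them the *windows* of index $i$ and level $t$.

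For such a window $U$, let $V_U(\nu)$ be the minimum cost of the following transport problem:

- Each level-$t$ cell $c\subseteq U$ is a sink with demand $\nu(c)$.
- Each location $x$ offers $\lambda(x)$ units, at price $\min_{y\in c}\kappa_i(\mathrm{dist}(x,y))$ per unit sent to $c$.
- A dummy point offers unlimited supply at price $s_{i+1}^z$.

Every window may use all of $\lambda$, so different windows do not compete.

**Lemma 3.3 (Locality).** Fix the cells, and take expectations over $\sigma$ and the windows.

(i) A window of level $t$ has diameter at most $\Lambda^{t+2}$. Hence it has at most $D$ sinks.

(ii) For all $r\ge0$, we have $\mathbb E\sum_i\kappa_i(r)\le(1+5\eta)r^z$.

(iii) For every $\lambda$ and every measure $\nu$ on $Y$,
$$T\Big(\lambda,\ \frac{(1-2\eta)^z}{1+\eta}\,\nu\Big)\ \le\ \mathbb E\sum_UV_U(\nu),$$
where the sum runs over the windows of all indices.

### 3.4 The Linear Program

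Set $w=24/\delta+3$, $J=w\delta^{-6}$ and $M=D/(\eta\delta)$. Choose an integer $\Gamma$ with
$$\Gamma\ge M^{D+1},\qquad \Gamma^{J+2}\exp(-2\eta^2\delta^2\Gamma)\le\eta^2\delta^3.\tag{3}$$
Let $K_j=\Gamma^j$ and $K^*=K_{J+w}$. These constants do not depend on $m$, $n$ or $k$.

Assume $N>K^*$, and call the $K^*$-groups *blocks*. Each block has at most $DK^*$ points.

**Problem 3.4 (Block LP).** For each block $B$ and each $S\subseteq B$, the variables are a number $p_{B,S}$, a vector $\mathbf b_{B,S}$ supported on $S$, and matrices $\mathbf P^l_{B,S}$ for $l\in[m]$. All are nonnegative. Minimize $u\sum_{l,B,S}\omega_l\,\mathrm{cost}(\mathbf P^l_{B,S})$ subject to
$$\sum_{S\subseteq B}p_{B,S}=1,\qquad \mathbf b_{B,S}\preceq p_{B,S}\mathbf 1,\qquad (\mathbf P^l_{B,S})^T\mathbf 1=\mathbf b_{B,S},$$
$$\mathbf P^l_{B,S}\mathbf 1\preceq p_{B,S}\,\lambda^l/u,\qquad \sum_{B,S}\mathbf P^l_{B,S}\mathbf 1\preceq\lambda^l/u,$$
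$$\sum_{B,S}p_{B,S}|S|\le(1+\eta)k,\qquad u\sum_{B,S}\|\mathbf b_{B,S}\|_1\ge1-2\eta .$$

If (1) holds, then $\xi^*$ and its optimal flows give a feasible point, with $p_{B,S}=1$ for $S=B\cap\mathrm{supp}\,\xi^*$. The LP value is therefore at most $(1+2\eta)^z\mathrm{OPT}$.

A feasible point describes a random solution. In each block, independently draw $S$ with probability $p_{B,S}$, and use $\mathbf b_{B,S}/p_{B,S}$ and $\mathbf P^l_{B,S}/p_{B,S}$ on that block. This gives a random vector $\xi\in[0,1]^Y$ and random matrices $\mathbf P^l$. Each $\mathbf P^l$ is a local flow from $\lambda^l/u$ to $\xi$ in the following sense.

**Definition 3.5 (Local flow).** A random nonnegative matrix $\mathbf P$ with $\mathbf P^T\mathbf 1=\xi$ is a *local flow from $\lambda$ to $\xi$* if:

(a) in every outcome, its restriction to the columns of any one block is a flow from $\lambda$;

(b) $\mathbb E\mathbf P$ is a flow from $\lambda$.

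## 4 Algorithm for Free-support Robust Wasserstein Barycenter

### 4.1 Algorithm for Rounding

We cut $Y$ into patches and use an independent copy of $\xi$ on each patch. Far below the patch size, the result has the law of $\xi$. Far above it, the result is close to $\mathbb E\xi$.

The difficulty lies in between, where neighboring patches may compete for the same supply. We therefore choose the patch size in a range where the density of $\xi$ hardly changes with the scale.

For $j\in[J]$, call the $K_{j+1}$-groups *patches*. The cells of $\mathcal C(K_j)$ are *fine*, and those of $\mathcal C(K_{j+w})$ are *coarse*. By Lemma 3.2(i), each fine cell lies in one patch, each coarse cell lies in one block, and each patch has at most $K_{j+2}$ points.

Write $\rho_c=\xi(c)/|c|\in[0,1]$ for the random density of a cell $c$. For a coarse cell $G$, define a random variable $Z_G$ in two steps. Round $\rho_G$ down to a multiple of $\delta$. Then replace by $0$ every value whose probability is below $\delta^2$.

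For a fine cell $e\subseteq G$, put
$$\Delta_e=\mathbb E|\rho_e-\rho_G|,\qquad v_e(r)=|e|\,(r-\Delta_e/\delta^2)_+ .$$
The function $v_e$ is nondecreasing, and
$$v_e(Z_G)\le\mathbb E[\xi(e)\mid Z_G]\le|e|.\tag{4}$$
Indeed, $v_e(0)=0$. A nonzero value $r$ of $Z_G$ has probability at least $\delta^2$ and implies $\rho_G\ge r$. Hence $\mathbb E[\rho_e\mid Z_G=r]\ge r-\Delta_e/\delta^2$.

Call $y$ *steep for $j$* if, for $t=t_{K_{j+4}}(y)$,
$$|c_t(y)|>K_j\qquad\text{and}\qquad|c_{t+3}(y)|>K_{j+w}.$$
Call $y$ *safe* if it is not steep and is $K$-safe for each $K\in\{K_{j+1},K_{j+4},K^*\}$.

> **Algorithm 1: Rounding**
>
> **Input:** the cells, the marked levels and the law of $\xi$.
>
> 1. Draw $j$ uniformly from $[J]$.
> 2. For each patch $g$, draw an independent copy $\xi^g$ of the whole vector $\xi$, and set $\xi'=\xi^g$ on $g$. Let $Z_G^g$ be the value of $Z_G$ in this copy.
> 3. For each fine cell $e$, with patch $g$ and coarse cell $G$, scale down the entries in $e$ so that their sum is $\min\{\xi'(e),v_e(Z_G^g)\}$. Call the result $\tilde\xi$.
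> 4. Call a cell $c$ *sparse* if $\tilde\xi(c)<\delta|c|$. Call it *crowded* if $|c|>K_{j+3}$ and $\xi'(c)>\mathbb E\xi(c)+\eta\delta|c|$.
> 5. Obtain $\hat\xi$ from $\tilde\xi$ by zeroing all unsafe points and all sparse or crowded cells.
>
> **Output:** $\hat\xi$.

### 4.2 Theoretical Analysis

**Theorem 4.1 (Rounding).** Let $\beta=(1-2\eta)^{z+1}/(1+\eta)$. The law of $\xi\in[0,1]^Y$ may depend arbitrarily on the cells and the marked levels. Algorithm 1 returns $0\preceq\hat\xi\preceq\xi'$ such that:

(i) Over all the randomness, $\mathbb E[\xi'(Y)-\hat\xi(Y)]\le13\delta N$.

(ii) Given the cells, the marked levels and $j$, every $\lambda$ and every local flow $\mathbf P$ from $\lambda$ to $\xi$ satisfy
$$\mathbb E\,T(\lambda,\beta\hat\xi)\le(1+5\eta)\,\mathbb E\,\mathrm{cost}(\mathbf P).$$

Algorithm 1 never reads $\lambda$ or $\mathbf P$. The same deletions therefore serve all $m$ inputs, and the loss in (i) does not grow with $m$.

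The first part uses two lemmas, which are proved in Appendix C.

**Lemma 4.2.** Given the cells, each point is steep for at most $\delta J$ indices $j\in[J]$.

**Lemma 4.3.** Given the cells and the law of $\xi$, Line 3 removes an expected mass of at most $4\delta N$.

*Proof of Theorem 4.1.*

**Bound the lost mass:** All entries are at most $1$. By Lemmas 3.2(ii) and 4.2, unsafe points account for an expected loss of at most $7\delta N$. The maximal sparse cells are disjoint, so sparse cells account for at most $\delta N$.

For a cell $c$, the mass $\xi'(c)$ is a sum of independent terms, one per patch. Their ranges are at most $K_{j+2}$ and add up to $|c|$. By Hoeffding's inequality, $c$ is crowded with probability at most $\exp(-2\eta^2\delta^2|c|/K_{j+2})$.

Distinct cells containing a given point have distinct sizes. By (3), that point lies in a crowded cell with probability at most
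$$\sum_{s>K_{j+3}}\exp(-2\eta^2\delta^2s/K_{j+2})\le\frac{K_{j+2}}{2\eta^2\delta^2}\exp(-2\eta^2\delta^2\Gamma)\le\delta .$$
Together with Lemma 4.3, this proves (i).

**Reduce to one window:** Fix the cells, the marked levels and $j$. For a window $U$ of index $i$ and level $t$, and for $U'\subseteq U$, write
$$L(U')=\mathbb E\sum_x\sum_{y\in U'}P_{xy}\,\kappa_i(\mathrm{dist}(x,y)).$$
We will prove
$$\mathbb E\,V_U\big((1-2\eta)\hat\xi\big)\le L(U),\tag{5}$$
where the expectation is over the copies $\xi^g$.

This suffices. The windows of each index partition $Y$, so by Lemma 3.3(ii) the sum $\sum_UL(U)$ has mean at most $(1+5\eta)\mathbb E\,\mathrm{cost}(\mathbf P)$. The windows are independent of the copies. Thus (5) and Lemma 3.3(iii) give (ii).

**Separate the sinks by size:** The window has at most $D$ sinks. One of the $D+1$ intervals $(K_jM^a,K_jM^{a+1}]$, for $0\le a\le D$, therefore contains the size of no sink. The same argument applies to $K_{j+3}$. By (3), we obtain
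$$\theta_1\in[K_j,K_{j+1}],\qquad\theta_2\in[K_{j+3},K_{j+4}]$$
such that no sink has its size in $(\theta_1,M\theta_1]$ or in $(\theta_2,M\theta_2]$.

Sinks without a safe point have no demand, so we ignore them. Call a remaining sink *small*, *medium* or *large* according as its size is at most $\theta_1$, in $(\theta_1,\theta_2]$, or above $\theta_2$.

Let $U_1$ be the set of safe points in small sinks. Let $U_2$ and $U_3$ be the unions of the medium and of the large sinks. We construct one flow for each class, and each respects the supply $\lambda$ on its own.

**Small sinks:** Apply Lemma 3.2(iii) with $K_{j+1}$ and with $K^*$. It shows that $U_1$ lies in a single patch $g$ and in a single block.

Extend $\xi^g$ to a copy $(\xi^g,\mathbf P^g)$ of $(\xi,\mathbf P)$. By Definition 3.5(a), the restriction of $\mathbf P^g$ to $U_1$ is a flow from $\lambda$. It delivers at least $\hat\xi(c)$ to each small sink $c$. Its mass is at most $|U_1|$, and its expected cost in the window problem is at most $L(U_1)$.

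**Medium sinks:** Take a safe point $y$ in a medium sink, and let $t'=t_{K_{j+4}}(y)$. Then $t\le t'$ and $|c_{t'}(y)|>K_j$. Since $y$ is safe,
$$U\subseteq\mathbb B(y,\Lambda^{t'+2})\subseteq c_{t'+3}(y)\qquad\text{and}\qquad|c_{t'+3}(y)|\le K_{j+w}.$$
Hence all of $U$ lies in one coarse cell $G$, and so in one block.

Each medium sink has more than $K_j$ points, so it is a union of fine cells. For numbers $(r_e)$ indexed by these fine cells, let $\Phi((r_e))$ be the value of the window problem with demand $\sum_{e\subseteq c}v_e(r_e)$ at each medium sink $c$, and no demand elsewhere.

We may regard each $e$ as a separate sink with the prices of $c$. Since each $v_e$ is nondecreasing, Lemma A.1 shows that $\Phi$ is supermodular.

Let $g(e)$ be the patch of $e$. All the variables $Z_G^{g(e)}$ have the law of $Z_G$, so Lemma A.2 gives
$$\mathbb E\,\Phi\big((Z_G^{g(e)})_e\big)\le\mathbb E\,\Phi(Z_G,\dots,Z_G)\le L(U_2).$$
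For the second inequality, restrict $\mathbb E[\mathbf P\mid Z_G]$ to $U_2$. This is a flow from $\lambda$ by Definition 3.5(a), and it meets the demands by (4).

We use an optimal flow for $\Phi((Z_G^{g(e)})_e)$. By Line 3, it delivers at least $\tilde\xi(c)$ to each medium sink $c$. By (4), its mass is at most $|U_2|$.

**Large sinks:** We use the restriction of $\mathbb E\mathbf P$ to $U_3$, which is a flow from $\lambda$ by Definition 3.5(b). It costs at most $L(U_3)$. It delivers $\mathbb E\xi(c)$ to each large sink $c$, and this is at least $\tilde\xi(c)-\eta\delta|c|$ unless $c$ is crowded.

**Merge the three flows:** Suppose two flows each respect $\lambda$. At any location, the excess of their sum is at most the amount used by the first flow. We can thus make the sum respect $\lambda$ by removing from the second flow at most the total mass of the first.

Give priority to the small sinks, and then to the medium sinks. A medium sink $c$ loses at most
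$$|U_1|\le D\theta_1\le D|c|/M=\eta\delta|c|.$$
A large sink $c$ loses at most $|U_1|+|U_2|\le D\theta_2\le\eta\delta|c|$.

If a medium or large sink has $\hat\xi(c)>0$, it is neither sparse nor crowded. It therefore still receives at least
$$\tilde\xi(c)-2\eta\delta|c|\ge(1-2\eta)\tilde\xi(c)\ge(1-2\eta)\hat\xi(c).$$
The merged flow has expected cost at most $L(U_1)+L(U_2)+L(U_3)\le L(U)$. This proves (5). ∎

### 4.3 Algorithm

**Theorem 4.4 (Main theorem).** Fix $z\ge1$ and $\mathsf{ddim}$. Given $\mathcal Q$, $k\ge1$, $\zeta\ge0$ and $\epsilon,\gamma\in(0,1)$ with $\zeta+\gamma<1$, Algorithm 2 returns a probability measure $\nu$ with at most $k$ locations. With probability at least $2/3$,
$$\mathcal{WB}_{\zeta+\gamma}(\mathcal Q,\nu)\le(1+\epsilon)\,\mathrm{OPT}_\zeta .$$
The running time is $f(\epsilon,\gamma)\cdot\mathrm{poly}(k,\text{input length})$, where the polynomial does not depend on $\epsilon$ or $\gamma$.

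We take $\eta$ to be a sufficiently small multiple of $\min\{\epsilon,\gamma\}$, depending only on $z$. With $C$ from Lemma 3.1, we then choose $\delta\le\eta^3/(104C)$ and set $N_0=16K^*C^2/\eta^5$.

> **Algorithm 2: Approximation scheme for free-RWB**
>
> 1. Apply Lemma 3.1. If it finds a solution of cost zero, return it.
> 2. For each listed $Y$ with $|Y|\le N_0$, enumerate all supports of size at most $(1+\eta)k$. On each, use linear programming to find a measure $\nu_1$ of mass $1-2\eta$ that minimizes $F$.
> 3. For each other listed $Y$, repeat the following $8/\eta$ times. Draw the cells and the marked levels, solve Problem 3.4 if it is feasible, run Algorithm 1, and set $\nu_1=\beta u\hat\xi$.
> 4. Project each nonzero $\nu_1$ to $\mathcal X$, keep its $k$ heaviest atoms, and normalize it.
> 5. Among these candidates and one arbitrary point mass, return the measure minimizing $\mathcal{WB}_{\zeta+\gamma}(\mathcal Q,\cdot)$.

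*Proof.* Each block has at most $2^{DK^*}$ subsets, so Problem 3.4 has size $f(\epsilon,\gamma)\cdot O(mnk)$. The variables $Z_G$ and the numbers $\Delta_e$ are computed from the law of $\xi$ on a single block. Only polynomially many levels are nontrivial. This gives the running time.

Consider a set $Y$ satisfying (1). We claim that, with probability at least $2/3$, some $\nu_1$ satisfies
$$|\mathrm{supp}\,\nu_1|\le(1+2\eta)k,\qquad \|\nu_1\|_1\ge\beta(1-4\eta),\qquad F(\nu_1)\le(1+\eta)(1+5\eta)(1+2\eta)^z\mathrm{OPT}.\tag{6}$$
If $N\le N_0$, Line 2 finds such a measure.

Otherwise $N>K^*$ and $k\ge N/C>16K^*C/\eta^5$. Consider one repetition of Line 3.

- Apply Theorem 4.1(ii) to every $\lambda^l/u$ and take the weighted sum. This gives $\mathbb EF(\nu_1)\le(1+5\eta)(1+2\eta)^z\mathrm{OPT}$. By Markov's inequality, the cost bound in (6) holds with probability at least $\eta/(1+\eta)\ge\eta/2$.

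- Given the cells, the marked levels and $j$, both $\xi'(Y)$ and $|\mathrm{supp}\,\xi'|$ are sums of independent contributions from the patches. Each has variance at most $K^*N\le K^*Ck$. Each therefore deviates from its mean by more than $\eta^2k$ with probability at most $\eta/16$. Outside these events, the last two LP constraints give $|\mathrm{supp}\,\xi'|\le(1+2\eta)k$ and $u\xi'(Y)\ge1-3\eta$.

- By Theorem 4.1(i), the mean of $u(\xi'(Y)-\hat\xi(Y))$ is at most $13\delta C/\eta\le\eta^2/8$. This quantity exceeds $\eta$ with probability at most $\eta/8$.

So one repetition satisfies (6) with probability at least $\eta/4$. The claim follows, since $(1-\eta/4)^{8/\eta}<1/3$.

Projection and deletion of atoms do not increase $F$. The $k$ heaviest atoms retain a mass
$$s\ge\frac{\beta(1-4\eta)}{1+2\eta}=1-O(\eta).$$
For our choice of $\eta$ we have $s\ge1-\gamma$, and so $\lambda^l/s\preceq\mu^l/(1-\zeta-\gamma)$. By monotonicity and homogeneity of $T$, the normalized measure $\nu$ satisfies
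$$\mathcal{WB}_{\zeta+\gamma}(\mathcal Q,\nu)\le F(\nu_1)/s\le(1+O(\eta))\,\mathrm{OPT}\le(1+\epsilon)\,\mathrm{OPT}.\qquad\blacksquare$$

**Remark.**

(i) Suppose the optimum is stable in the outlier mass, meaning that $\mathrm{OPT}_{\zeta-\gamma}\le(1+\epsilon)\mathrm{OPT}_\zeta$. Running the algorithm with $\zeta-\gamma$ then gives a $(1+\epsilon)^2$-approximation with no relaxation.

(ii) Take $\zeta=0$, let $\mu^l$ be uniform on the $l$-th of $m$ disjoint groups of points, and let $\omega_l$ be proportional to the size of that group. The problem becomes exactly fair $k$-clustering with fractional assignments. Theorem 4.4 gives $k$ exactly fair clusters within a factor $1+\epsilon$ of the optimal cost, leaving a $\gamma$ fraction of each group unassigned.

Finally, the extra mass cannot be removed in general. The proof is in Appendix C.

**Proposition 4.5.** Fix $z>1$ and a rational $\zeta\in[0,1)$. For some $\epsilon_0>0$, it is NP-hard to find a measure $\nu$ with at most $k$ locations and $\mathcal{WB}_\zeta(\mathcal Q,\nu)\le(1+\epsilon_0)\mathrm{OPT}_\zeta$. This holds for $m=3$, $k=n$ and finite subspaces of $(\mathbb R^3,\ell_1)$.

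## 5 Conclusion and future work

In doubling metrics, an arbitrarily small extra outlier mass suffices for an efficient approximation scheme for free-RWB. The support bound is respected exactly, and the number of inputs is unrestricted.

The factor $f$ in our proof is triply exponential in a power of $1/(\epsilon\gamma)$, so the algorithm is not meant for practice. It would be useful to reduce this factor and to reach near-linear time. We also do not treat the variant in which the barycenter itself contains outliers.

# Appendix

## A Other preliminaries

A metric space has *doubling dimension* at most $\mathsf{ddim}$ if every ball can be covered by $2^{\mathsf{ddim}}$ balls of half its radius. Iterating gives the *packing bound*: for $R\ge1$, an $r$-separated subset of a ball of radius $Rr$ has $(2R)^{O(\mathsf{ddim})}$ points.

Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A function $\Phi$ is *supermodular* if $\Phi(\mathbf a\vee\mathbf b)+\Phi(\mathbf a\wedge\mathbf b)\ge\Phi(\mathbf a)+\Phi(\mathbf b)$ for all $\mathbf a,\mathbf b$.

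**Lemma A.1 (cf. [16]).** Consider a transport problem with supplies $\lambda(x)$, prices $C_{xe}\ge0$, and an unlimited dummy supply at price $s$. Its value $V(\mathbf a)$ is a supermodular function of the demand vector $\mathbf a\succeq0$.

*Proof.* By duality,
$$V(\mathbf a)=\max_{0\preceq\phi\preceq s\mathbf 1}\ \langle\phi,\mathbf a\rangle-\sum_x\lambda(x)\,p_x(\phi),\qquad p_x(\phi)=\max_e(\phi_e-C_{xe})_+ .$$
Let $\phi,\phi'$ be optimal for $\mathbf a,\mathbf b$. We have
$$p_x(\phi\vee\phi')=\max\{p_x(\phi),p_x(\phi')\},\qquad p_x(\phi\wedge\phi')\le\min\{p_x(\phi),p_x(\phi')\}.$$
The rearrangement inequality in each coordinate gives
$$\langle\phi\vee\phi',\mathbf a\vee\mathbf b\rangle+\langle\phi\wedge\phi',\mathbf a\wedge\mathbf b\rangle\ge\langle\phi,\mathbf a\rangle+\langle\phi',\mathbf b\rangle .$$
Now use $\phi\vee\phi'$ for $\mathbf a\vee\mathbf b$, and $\phi\wedge\phi'$ for $\mathbf a\wedge\mathbf b$. ∎

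**Lemma A.2 (Lorentz's inequality [14, 19]).** Let $\Phi$ be supermodular, and let $Z$ be a real random variable with finitely many values. If $Z_1,\dots,Z_s$ each have the law of $Z$, with any joint law, then $\mathbb E\Phi(Z_1,\dots,Z_s)\le\mathbb E\Phi(Z,\dots,Z)$.

## B Proof of Section 3

*Proof (of Lemma 3.1).*

**Guess the scale:** Let $1-\theta$ be the largest mass that $\min_l\lambda^l$ gives to a set of at most $k$ points. If $\theta\le0$, this set supports a solution of cost zero.

Otherwise, let $r_0$ be the smallest distance between distinct input locations. Each atom of a solution is at distance less than $r_0/2$ from at most one input location. Hence the $m$ flows together move a mass of at least $\theta$ over distance at least $r_0/2$. This gives
$$\mathrm{OPT}\ge\theta\,(r_0/2)^z\min_l\omega_l .$$
Also, $\mathrm{OPT}^{1/z}$ is at most the diameter of the input. So polynomially many powers of two include a number $H$ with $\mathrm{OPT}\le H^z\le2^z\mathrm{OPT}$.

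Let $\nu^*$ be optimal. Some index $l$ satisfies $T(\lambda^l,\nu^*)\le\mathrm{OPT}$. We list one set $Y$ for each pair $(H,l)$.

**Construct $Y$:** Take an $\Omega(\eta H)$-separated net of $\mathcal X$ with covering radius at most $\eta H$. In $\mathbb R^d$ we use a grid, and generate only its points near the locations of $\mu^l$.

For a net point $y$, put $\pi(y)=\lambda^l(\mathbb B(y,2H/\eta))$. The packing bound and $\|\lambda^l\|_1\le1/\gamma$ give $\sum_y\pi(y)\le C_0$, for a constant $C_0=C_0(\eta,\gamma)$.

Discard the net points with $\pi(y)<\eta/k$. Replace each remaining point by $\lceil\pi(y)/u\rceil$ copies at distinct heights in $[0,\eta H]$. The resulting set has $|Y|\le C_0k/\eta+C_0\eta k$.

**Construct $\xi^*$:** Modify $\nu^*$ in four steps.

1. Remove the mass that an optimal flow from $\lambda^l$ delivers over a distance greater than $H/\eta$. This mass is at most $\eta$.
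2. Move each atom to a nearest net point. A net point $y$ then holds at most $\pi(y)$.
3. Remove the atoms at discarded net points. There are at most $k$ of them, so their mass is at most $\eta$.
4. Spread each atom over as few copies as possible, with at most $u$ on each. This uses at most $k+1/u=(1+\eta)k$ copies.

Call the result $u\xi^*$. No remaining mass has moved by more than $\eta H$. By Minkowski's inequality,
$$F(u\xi^*)^{1/z}\le\mathrm{OPT}^{1/z}+\eta H\le(1+2\eta)\,\mathrm{OPT}^{1/z}.\qquad\blacksquare$$

*Proof (of Lemma 3.2).*

(i) The points of a cell in $\mathcal C(K)$ share $t_K$ and all higher cells, so they share a group. A group with marked level $t^+$ has diameter at most $6\Lambda^{t^+}$. It therefore meets at most $D$ cells of level $t^+-h$. Its members satisfy $t_K\ge t^+-h$, so each of these cells has at most $K$ points.

(ii) Fix an integer $s$, and condition on the radii up to level $s$. The level-$s$ ancestors of $\mathbb B(y,\Lambda^s)$ form a set of diameter at most $8\Lambda^s$. By (2),
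$$\Pr\big[\mathbb B(y,\Lambda^s)\not\subseteq c_{s+1}(y)\big]\le8A/\Lambda .$$
Let $\tau$ be the least integer with $|\mathbb B(y,\Lambda^\tau)|>K$. This integer is not random. With probability at least $1-24A/\Lambda\ge1-\delta$, the inclusion holds for each $s\in\{\tau,\tau+1,\tau+2\}$.

In that case $t_K(y)\le\tau$. We always have $t_K(y)\ge\tau-2$, because $c_{\tau-2}(y)\subseteq\mathbb B(y,\Lambda^{\tau-1})$. So the inclusion holds for $s=t_K(y)+2$, which is the first safety condition. The second condition fails with probability $2/h=\delta$.

(iii) Let the points be $y,y'$, with $s=t_K(y)\le t_K(y')$. Since $t\le s$ and $y$ is $K$-safe, we have $y'\in c_{s+3}(y)$. This cell has more than $K$ points, so
$$s\le t_K(y')<s+3\le t_K^+(y).$$
Hence $t_K^+(y')=t_K^+(y)$, and the two points share their cell at this level. ∎

*Proof (of Lemma 3.3).*

(i) The choice of $t$ gives $s_i<6\Lambda^{t+1}/\eta$. So a window has diameter at most
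$$12A^2s_{i+1}/\eta+6\Lambda^t\le15A^2s_{i+1}/\eta\le90A^2\eta^{-1/\eta-2}\Lambda^{t+1}\le\Lambda^{t+2}.$$

(ii) Let $r>0$, and let $i$ satisfy $s_i<r\le s_{i+1}$. The integer $b$ with $\eta^{-b}<r/s_i\le\eta^{-b-1}$ is uniform on $\{0,\dots,1/\eta-1\}$. The contributions to the sum are as follows.

- Index $i$ contributes at most $r^z$.
- Index $i+1$ contributes $r^z$ if $b=1/\eta-1$, and nothing otherwise.
- Larger indices contribute nothing.
- Smaller indices contribute at most $2s_i^z\le2\eta^br^z$ in total.

Since $\mathbb E\eta^b\le2\eta$, the expected sum is at most $(1+5\eta)r^z$.

(iii) **Dual formulation:** For prices $p(x)\ge0$ on the locations of $\lambda$, put
$$\phi(y)=\min_x\{\mathrm{dist}^z(x,y)+p(x)\}.$$
By LP duality, $T(\lambda,\nu)=\sup_p\{\langle\phi,\nu\rangle-\langle p,\lambda\rangle\}$, including when this value is infinite. Let $\alpha=(1-2\eta)^z$. It suffices to show, for every $p$, that
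$$\alpha\langle\phi,\nu\rangle\le\mathbb E\sum_UV_U(\nu)+(1+\eta)\langle p,\lambda\rangle.\tag{7}$$
Note that $\psi=\phi^{1/z}$ is $1$-Lipschitz, by Minkowski's inequality.

**Split the prices into bands:** For $a\ge0$, let
$$\tau_i(a)=\min\{a,s_{i+1}^z\}-\min\{a,s_i^z\}.$$
Each $\tau_i$ is nondecreasing, $1$-Lipschitz and at most $s_{i+1}^z$. Moreover, $\sum_i\tau_i(a)=a$.

Let $y,y'$ lie in one sink of a window of index $i$, so that $\mathrm{dist}(y,y')\le\eta s_i$. Let $r=\mathrm{dist}(x,y')$. We claim that
$$\tau_i(\alpha\phi(y))\le\kappa_i(r)+\tau_i(p(x))\,\mathbb 1[r\le s_{i+1}].\tag{8}$$
This is immediate if $\psi(y)\le s_i$ or $r>s_{i+1}$. Otherwise $\psi(y')\ge(1-\eta)\psi(y)$, and two cases remain.

- If $r\le\eta s_i$, then $p(x)^{1/z}\ge\psi(y')-r\ge(1-2\eta)\psi(y)$. So $p(x)\ge\alpha\phi(y)$, and (8) follows by monotonicity.
- If $\eta s_i<r\le s_{i+1}$, then $\alpha\phi(y)\le\phi(y')\le p(x)+r^z$, and (8) follows because $\tau_i$ is nondecreasing and $1$-Lipschitz.

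In each sink, choose $y$ to maximize the left side of (8). Sum (8) along an optimal flow for $V_U(\nu)$, taking $y'$ to be a point that attains the price of the sink. For units from the dummy point, use $\tau_i\le s_{i+1}^z$. This gives
$$\sum_{y\in U}\nu(y)\,\tau_i(\alpha\phi(y))\le V_U(\nu)+\sum_{x:\ \mathrm{dist}(x,U)\le s_{i+1}}\lambda(x)\,\tau_i(p(x)).\tag{9}$$

**Sum over the windows:** Fix $\sigma$, $i$ and $x$. The level-$t$ ancestors of the points of $Y$ within distance $s_{i+1}$ of $x$ form a set of diameter at most $3s_{i+1}$. This is an $\eta/A^2$ fraction of the carving scale.

By (2), the expected number of windows of index $i$ within distance $s_{i+1}$ of $x$ is at most $1+A\cdot A\cdot\eta/A^2=1+\eta$. Summing (9) over all windows and taking expectations proves (7). ∎

## C Proof of Section 4

*Proof (of Lemma 4.2).* Let $y$ be steep for $j$, and put $t=t_{K_{j+4}}(y)$. Suppose it is also steep for some $j'\in[j,j+w-4]$, and put $t'=t_{K_{j'+4}}(y)$.

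Then $t'\ge t$, and $|c_{t'}(y)|\le K_{j+w}<|c_{t+3}(y)|$. Hence $t'\in\{t,t+1,t+2\}$. For each such $t'$, the condition $K_{j'}<|c_{t'}(y)|\le K_{j'+4}$ allows at most four values of $j'$.

So any $w-3$ consecutive indices include at most $12$ for which $y$ is steep. The total is at most
$$12\lceil J/(w-3)\rceil\le24J/(w-3)=\delta J.\qquad\blacksquare$$

*Proof (of Lemma 4.3).* Define the energy
$$\mathcal E_j=\mathbb E\sum_{c\in\mathcal C(K_j)}|c|\,\rho_c^2\in[0,N].$$
The density of a cell is the weighted mean of the densities of its parts. Therefore
$$\mathcal E_j-\mathcal E_{j+w}=\sum_G\sum_{e\subseteq G}|e|\,\mathbb E(\rho_e-\rho_G)^2 .$$
These differences telescope, so their sum over $j\in[J]$ is at most $wN$. By the Cauchy–Schwarz inequality, the average of $\sum_e|e|\Delta_e$ over $j$ is at most $N\sqrt{w/J}=\delta^3N$.

The rounded density has at most $1/\delta$ nonzero values. Hence $0\le Z_G\le\rho_G$ and $\mathbb E(\rho_G-Z_G)\le2\delta$. The expected loss in a fine cell $e$ is thus
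$$\mathbb E\big(\xi(e)-v_e(Z_G)\big)_+\le|e|\,(\Delta_e+2\delta+\Delta_e/\delta^2)\le|e|\,(2\delta+2\Delta_e/\delta^2).$$
Summing over $e$ and averaging over $j$ gives $4\delta N$. ∎

*Proof (of Proposition 4.5).* We reduce from three-dimensional matching with three classes of $q$ elements, where each element is in at most three triples. For some constant $a>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings all have at most $(1-a)q$ triples [23].

**Construction:** Draw the element–triple incidence graph in $\mathbb Z^3$, using lattice paths of polynomial length that meet only at common endpoints [11]. Scale the drawing by $4$. Delete the open unit ball around each triple vertex, but keep the vertex itself.

Each element is left with a tree. In $\ell_1$, this tree is at distance $1$ from its incident triple vertices. It is at distance at least $2$ from all other trees and triple vertices.

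Place *chain points* on the trees at spacing $1/L$. Their number $W$ is at most $L\cdot\mathrm{poly}(q)$. Since $z>1$, a polynomial integer $L$ ensures $WL^{-z}\le1$.

Put $R=\lceil7qL^z\rceil$, and scale masses so that the barycenter has mass $RW+q$. For $l\in[3]$, let $\omega_l=1/3$, and let $\lambda^l$ consist of:

- mass $R$ on every chain point;
- one more unit on each element vertex of class $l$;
- mass $(RW+q)\zeta/(1-\zeta)$, spread over $q$ private *remote points* at distance at least $24q$ from all other points.

The space consists of the chain points, the triple vertices and the remote points. Set $k=n=W+q$.

**Perfect matching:** Put mass $R$ on every chain point and mass $1$ on each matched triple. In each input, a surplus unit reaches its triple by shifting one unit along each step of its chain. The cost is at most $q+WL^{-z}\le q+1$.

**No large matching:** Consider a solution of cost at most $2q$, so that its three flows cost at most $6q$ in total. They move a mass of at most $1/4$ over remote distances. Since the remote points are private, the solution has mass at most $1/4$ on them. Each flow therefore uses at most $1/2$ of remote supply, and leaves at most $1/2$ of its other supply unused.

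Every chain point must then be an atom, because $(R-1/2)L^{-z}>6q$. So at most $q$ triple vertices are atoms. If these triples leave $b$ elements uncovered, they contain a matching of size at least $q-b$. Hence $b\ge aq$.

Define $g_l$ to be zero on triple vertices and remote points. On the tree of a covered element, let $g_l=1$ if the element is in class $l$, and $g_l=-1/2$ otherwise. For an uncovered element, use $4/3$ and $-2/3$.

Then $\sum_lg_l=0$, and $g_l(x)-g_l(y)\le\mathrm{dist}^z(x,y)$ for every input location $x$ and every atom $y$. Sum this inequality along the three flows. The contributions of the barycenter and of the common chain mass cancel, and the unused supply changes the sum by at most $2$. The objective is therefore at least
$$\tfrac13\,(3q+b/3-2)\ge(1+a/9)\,q-1 .$$
For large $q$, the two cases differ by a constant factor. ∎

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.

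[2] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*, 2021.

[3] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.

[4] A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.

[5] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.

[6] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.

[7] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[8] S. Borgwardt and S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. *J. Comb. Optim.*, 2021.

[9] K. Cheng, G. Mo, S. Song and H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974, 2026.

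[10] V. Cohen-Addad, A. E. Feldmann and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *J. ACM*, 2021.

[11] P. Eades, A. Symvonis and S. Whitesides. Three-dimensional orthogonal graph drawing algorithms. *Discrete Appl. Math.*, 2000.

[12] Z. Friggstad, K. Khodamoradi, M. Rezapour and M. Salavatipour. Approximation schemes for clustering with outliers. *ACM Trans. Algorithms*, 2019.

[13] P. Indyk. A near linear time constant factor approximation for Euclidean bichromatic matching (cost). *SODA*, 2007.

[14] G. G. Lorentz. An inequality for rearrangements. *Amer. Math. Monthly*, 1953.

[15] S. Nietert, Z. Goldfeld and R. Cummings. Outlier-robust optimal transport: duality, structure, and statistical analysis. *AISTATS*, 2022.

[16] L. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Res. Logist. Quart.*, 1962.

[17] S. Song, G. Mo and H. Ding. Relax and merge: a simple yet effective framework for solving fair $k$-means and $k$-sparse Wasserstein barycenter problems. *ICLR*, 2025.

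[18] K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. *STOC*, 2004.

[19] A. Tchen. Inequalities for distributions with given marginals. *Ann. Probab.*, 1980.

[20] J. Wang and W. Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607, 2025.

[21] X. Wang, J. Huang, Q. Yang and J. Zhang. On robust Wasserstein barycenter: the model and algorithm. arXiv:2312.15762, 2023.

[22] Q. Yang and H. Ding. Approximate algorithms for $k$-sparse Wasserstein barycenter with outliers. *IJCAI*, 2024. arXiv:2404.13401.

[23] E. Petrank. The hardness of approximation: gap location. *Comput. Complexity*, 1994.
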